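# Randomized Consensus and Parameter Estimation with an Uncertain Sinusoidal Leader from Summed Outputs over Directed Networks Connected Only on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note treats simultaneous leader-following consensus and parameter estimation for integrator chains whose leader is a finite sum of sinusoids. Each follower receives one weighted sum of scalar differences and cannot tell the leader from its other neighbors. We solve the problem on directed networks with unknown, bounded, measurable weights that are connected only in the long-run average. Neither the number of sinusoids nor any bound on their parameters is known. The followers have clocks of equal rate with unknown offsets, and they share a random key drawn independently of the network. With probability one, even under white measurement noise, the tracking error is $O(t^{-1/2}\ln t)$ and the frequency error is $O(t^{-3/2}\ln t)$. Under noise, both exponents are optimal. Slower rates hold with no communication at all. Without noise, and with communication of growing bandwidth, any prescribed rate is attained for almost every key, and for every key on static or dwell-time switching networks.

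**Index Terms:** Consensus, adaptive observer, frequency estimation, time-varying directed networks, randomized control.

## I. Introduction

When the dynamics of a leader are uncertain, its followers have to learn them through the same network that they use for tracking. An adaptive distributed observer with parameter convergence was given in [1] for static undirected follower graphs, with the followers exchanging state estimates. Wang and Meng [2] reduced the exchange to a scalar. In their design a follower uses only the summed difference between its output estimate and those of its neighbors, and does not know whether the leader is one of them. Their main theorem solves the problem of simultaneous leader-following consensus and parameter estimation (SLFCAPE). It requires a static undirected follower graph, the number of frequencies, an upper bound on them, and a gain computed from an eigenvalue of the graph. The convergence is asymptotic.

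Later designs admit larger classes of networks by using more information. Static directed graphs are treated in [3], with exchanged state vectors and with gains that depend on the graph and on compact sets of parameters and initial states. The closest result we know is that of Liu, Wang and Huang [4], which has a discrete-time counterpart [5]. It covers jointly connected switching networks. The leader's output drives an exponentially convergent estimator, and a state-based distributed observer then spreads the estimate. Thus the leader's output must be available by itself, and vectors travel through the network. Combining output coupling with a time-varying graph is delicate, since linear couplings can then have unbounded solutions [6]. For a single plant, blockwise estimation of an unknown number of frequencies in noise is studied in [7].

The aim of this note is to keep the scalar information pattern of [2] on networks more general than jointly connected ones. A follower whose estimate is out of date adds a small marker to it. By correlating its measurement with the marker, it cancels its marked neighbors, and it fits a sum of sinusoids to what is left. It then removes its marker and acts as a leader for the others.

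Several ingredients are borrowed. Sending a pilot with the data to normalize unknown weights is familiar from over-the-air consensus [8]. Random watermarks appear in secure control [9], and shared randomness is a classical remedy for arbitrarily varying channels [10]. The fitting error is controlled by Nazarov's inequality [11].

The contributions are as follows.

1. SLFCAPE is solved with probability one on each directed network with bounded measurable weights in which every set of followers has positive long-run average inflow. There is no dwell time, and total outages may be arbitrarily long. No parameter of the leader or the network enters the design.
2. White noise of unknown intensity is allowed, and the rates under noise are optimal up to a logarithm.
3. At slower rates, the design works from physical relative outputs without communication.
4. A noise-free version with growing bandwidth attains any prescribed rate. On static and dwell-time switching networks it needs no randomness, so it contains the solvability theorem of [2].

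These are solvability results. Unlike the observer of [2], ours is hybrid, has growing memory and solves nonconvex least squares problems. Its error bounds may take effect only after a very long transient. It also needs local clocks of equal rate and a common key on which the weights do not depend.

Section II states the problem, Section III gives the design, and Section IV proves convergence. Section V gives two examples that delimit the results, and Section VI concludes.

## II. Problem Formulation

### A. Multi-agent Network

Node $0$ is the leader and nodes $1,\dots,N$ are followers. Follower $i$ hears node $j$ with weight $a_{ij}(t)\ge0$, and $a_{ii}=0$.

**Assumption 1.** The weights are measurable, and $\sum_j a_{ij}(t)\le\bar a$ for some $\bar a\ge1$. There is $\delta>0$ such that, for every nonempty set $\mathcal M$ of followers and all large $t$,
$$\int_0^t\sum_{i\in\mathcal M}\sum_{j\notin\mathcal M}a_{ij}(s)\,ds\ge\delta t. \tag{1}$$

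**Remark 1.** A network is *uniformly jointly connected* if, for some $T,c>0$ and all $t$, the edges with $\int_t^{t+T}a_{ij}\ge c$ contain a spanning tree rooted at the leader. This implies (1). The converse fails: a rooted graph that is switched on only during the intervals $[100^n,2\cdot100^n]$ satisfies (1).

### B. Leader Dynamics

The leader's signal is
$$y_0(t)=\sum_{q=1}^{l}\varphi_q\sin(\omega_qt+\psi_q),\qquad \varphi_q>0,\quad 0<\omega_1<\dots<\omega_l. \tag{2}$$

### C. Follower Dynamics

As in [2], follower $i$ knows its own state $x_i\in\mathbb R^r$ and obeys
$$\dot x_{i,s}=x_{i,s+1}\ \ (s<r),\qquad \dot x_{i,r}=u_i,\qquad y_i=x_{i,1}. \tag{3}$$
Its only information about the other agents is
$$z_i=\sum_{j=0}^Na_{ij}(t)(w_j-w_i)+\sigma\dot W_i,\qquad w_0=y_0, \tag{4}$$
where $\sigma\ge0$ and the $W_i$ are standard Wiener processes. We consider two modes.

- In the *exchange mode*, $w_i=\hat y_i$ is an output estimate broadcast by follower $i$. This is the pattern of [2].
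- In the *sensing mode*, $w_i=y_i$ and nothing is communicated.

The noise will be integrated only against piecewise smooth functions, so these integrals are defined pathwise by integration by parts.

### D. Objective

**Problem 1.** Without using $N$, the weights, $\bar a$, $\delta$, $\sigma$ or any parameter of (2), construct $u_i$ and estimates $\hat l_i,\hat\omega_{i,q}$ with the following properties for all initial states. The signals $x_i$ and $u_i$ are bounded, $\hat l_i(t)=l$ for all large $t$, and $w_i-y_0\to0$. Moreover, the errors
$$E_i(t)=\max_{0\le s\le r}|y_i^{(s)}(t)-y_0^{(s)}(t)|,\qquad E_i^\omega(t)=\max_{q\le l}|\hat\omega_{i,q}(t)-\omega_q|$$
tend to zero.

## III. Distributed Adaptive Control Design

Let $\mathcal F_m$ be the set of sums of at most $m$ terms $\varphi\sin(\omega t+\psi)$ with $\varphi,\omega\in[0,m]$. Its members are bounded by $m^2$.

Follower $i$ has a clock $\tau_i=t+o_i$, where the offset $o_i\ge16$ is arbitrary and unknown. Since $\mathcal F_m$ is shift invariant, the follower can do every computation below in its own time. We write all signals as functions of $t$.

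### A. Time Schedule

Define
$$t_1=16,\qquad L_k=\ln t_k,\qquad m_k=3+\lfloor(\ln L_k)^{1/3}\rfloor,\qquad t_{k+1}=m_k^{m_k}t_k. \tag{5}$$
We abbreviate $m=m_k$. Note that $m\ge4$ and $t_k\ge m^2$. Each follower divides its own clock time as follows.

- *Epoch* $k$ is $[t_k,t_{k+1})$.
- Its *rounds* are $[m^{s-1}t_k,m^st_k)$ for $s=1,\dots,m$.
- A round of length $T$ is cut into $n=\lfloor T/m^2\rfloor$ equal *chips*.

Deleting $m$ time units from both ends of each chip leaves the *listening set* $S_i$ of the round, which we regard as a set of times $t$. Then
$$|S_i|\ge(1-2/m)T\ge t_k,\qquad n\ge t_k/m^2. \tag{6}$$
We write $\langle g\rangle=|S_i|^{-1}\int_{S_i}g\,dt$ when the follower and the round are understood.

### B. Distributed Adaptive Observer

Follower $i$ stores a finite sum of sinusoids $h_i$ and a flag $\mu_i\in\{0,1\}$. It is *marked* if $\mu_i=1$. Its output estimate in epoch $k$ is
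$$\hat y_i=h_i+\mu_i\varepsilon_kd_i. \tag{7}$$
The next subsection specifies the marker $d_i$, its amplitude $\varepsilon_k$, a tolerance $\gamma_k$, and two linear functionals $A_i,B_i$ computed from $z_i$ on $S_i$.

At the start of each epoch the follower sets $\mu_i=1$. At the end of a round, if $\mu_i=1$ and $A_i(1)\ge1/m$, it *updates* in three steps.

1. It replaces $h_i$ by a minimizer of
$$A_i(f^2)-2B_i(f),\qquad f\in\mathcal F_m. \tag{8}$$
2. It selects $h_i^\flat\in\mathcal F_m$ with the fewest terms such that $|h_i^\flat-h_i|\le\gamma_k$ for $\tau_i\in[t_k,2t_k]$. The number of terms is $\hat l_i$, and their ordered frequencies are the $\hat\omega_{i,q}$.
3. It sets $\mu_i=0$ for the rest of the epoch.

The minimum in (8) exists because the parameters range over a compact box. Ties are broken by a fixed rule. All initial values, including the data stored for the current round, are arbitrary.

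### C. Two Markers

*Slow marker.* The common key assigns to each chip two signs $\xi,\zeta\in\{-1,1\}$. All these signs are independent, uniformly distributed, and independent of the noise. Put
$$d_i=\xi+\zeta h_i,\qquad A_i(g)=-\frac{\langle\xi z_ig\rangle}{\varepsilon_k},\qquad B_i(g)=\langle z_ig\rangle-\frac{\langle\zeta z_ig\rangle}{\varepsilon_k}. \tag{9}$$
Take $\varepsilon_k=L_k^{-0.1}$ in the exchange mode and $\varepsilon_k=t_k^{-1/4}$ in the sensing mode. In both modes,
$$\gamma_k=L_k^{0.8}t_k^{-1/2}/\varepsilon_k. \tag{10}$$

*Fast marker* (exchange mode only). Prescribe a nonincreasing function $R:[0,\infty)\to(0,1]$ that tends to zero. The common key is one number $\kappa\in[1,2]$. In epoch $k$ let
$$\gamma_k=R(t_{k+2}),\quad P=\lceil L_k^2/\gamma_k^2\rceil,\quad Q=P^m,\quad \varepsilon_k=\frac1{PQ},\quad \nu=\kappa\,t_{k+1}^3P^4Q^4. \tag{11}$$
With $\mathcal H_1=\{1,\dots,Q\}$ and $\mathcal H_2=(Q+1)\mathcal H_1$, put
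$$d_i=\sum_{s\in\mathcal H_1}\cos(s\nu\tau_i)+(h_i+m^2)\sum_{s\in\mathcal H_2}\cos(s\nu\tau_i),\qquad Z_s(g)=\frac2{\varepsilon_k}\langle z_ig\cos(s\nu\tau_i)\rangle.$$
For $c=1,2$, the follower picks $s_c\in\mathcal H_c$ that maximizes $Z_s(1)$, and sets
$$A_i(g)=-Z_{s_1}(g),\qquad B_i(g)=\langle z_ig\rangle-Z_{s_2}(g)+m^2Z_{s_1}(g). \tag{12}$$
The search over harmonics compensates for the clock offsets.

### D. Distributed Observer Based Controller

The reference is $y_i^*=h_i$ in the exchange mode and $y_i^*=\hat y_i$ in the sensing mode. On each chip it is smooth and known at the start of the chip.

For $0\le s<r$, let $\Pi_s$ be the polynomial of degree at most $2r-1$ whose derivatives of orders $0,\dots,r-1$ vanish at $0$ and $1$, except that $\Pi_s^{(s)}(0)=1$. Replace it by zero on $(1,\infty)$. On a chip starting at time $t'$, apply
$$u_i(t)=y_i^{*(r)}(t)+\sum_{s=0}^{r-1}\big(x_{i,s+1}(t')-y_i^{*(s)}(t'+)\big)\Pi_s^{(r)}(t-t'). \tag{13}$$
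Any bounded input may be used before the first chip boundary. By (3),
$$y_i(t)=y_i^*(t)+\sum_{s=0}^{r-1}\big(x_{i,s+1}(t')-y_i^{*(s)}(t'+)\big)\Pi_s(t-t'). \tag{14}$$
Hence $y_i=y_i^*$ after the first time unit of the chip. Each follower fixes its signals one chip at a time, so the closed loop is well defined on $[0,\infty)$.

## IV. Solvability Analysis

Assumption 1 is in force throughout. In epoch $k$ put
$$J=[0,t_{k+2}],\qquad \|g\|=\sup_J|g|,\qquad e_k=L_k^{-0.1}\gamma_k,\qquad p=32m^3.$$
Constants $C$ do not depend on $k$. The symbol $\Lambda$ denotes a positive quantity bounded by $\exp(Cm^2\ln m)$, and may change from line to line. By (5), $m_{k+1}\le m_k+1$ for large $k$, and
$$\Lambda\le L_k^{o(1)},\qquad t_{k+2}/t_{k-1}\le\Lambda,\qquad \Lambda e_k=o(\gamma_k). \tag{15}$$

Let $\mathcal P$ be the set of products of two members of $\mathcal F_{2m}$. It contains $\mathcal F_{2m}$ and the constant $1$. By the product-to-sum formulas, if $g\in\mathcal P$ and $h\in\mathcal F_m$, then $g,hg\in\mathcal F_p$.

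We consider only $k$ so large that $m>N$, $m>1+\max|o_i-o_j|$, $t_k>\max o_i$, and $y_0$ and all $h_i$ lie in $\mathcal F_m$. At any time in $S_i$, all followers are then in the same chip and past its first time unit. In particular, $w_j=\hat y_j$ on $S_i$ in both modes.

In a given round, let $\mathcal M$ be the set of marked followers, and put $h_0=y_0$. For $i\in\mathcal M$ define
$$a_i=\sum_{j\notin\mathcal M}a_{ij},\qquad b_i=\sum_{j\notin\mathcal M}a_{ij}h_j,\qquad D_i=\sum_{j=0}^Na_{ij}(h_j-h_i).$$
These signals satisfy
$$\sum_{j\in\mathcal M}a_{ij}-\sum_{j=0}^Na_{ij}=-a_i,\qquad \sum_{j\in\mathcal M}a_{ij}h_j-\sum_{j=0}^Na_{ij}h_i=D_i-b_i. \tag{16}$$

### A. Demodulation Error Analysis

We call a run *accurate* if, in every round of every sufficiently late epoch, all $i\in\mathcal M$ and $g\in\mathcal P$ satisfy
$$|A_i(g)-\langle a_ig\rangle|+|B_i(g)-\langle b_ig\rangle|\le e_k(\|g\|+e_k). \tag{17}$$

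**Lemma 1.** *Fix the network and the offsets, and use the slow marker in either mode. With probability one, the run is accurate for every leader and all remaining initial values.*

*Proof.* Put $\rho=L_k^{0.6}t_k^{-1/2}$. We first show that almost surely, for all large $k$, all rounds, all $i,j$ and all $G\in\mathcal F_p$,
$$|\langle\chi a_{ij}G\rangle|\le\rho(\|G\|+t_k^{-1}),\qquad |\langle\chi'G\dot W_i\rangle|\le\rho(\|G\|+t_k^{-1}), \tag{18}$$
where $\chi\in\{\xi,\zeta,\xi\zeta\}$ and $\chi'\in\{1,\xi,\zeta\}$.

Restrict the amplitudes, frequencies and phases to grids of mesh $t_k^{-6}$. This gives a deterministic subset of $\mathcal F_p$ with at most $\exp(CpL_k)$ elements. By (15), for large $k$, every $G\in\mathcal F_p$ differs from one of them by a remainder $G_1$ with $\|G_1\|,\|\dot G_1\|\le t_k^{-4}$.

For a grid function $G$, the average $\langle\chi a_{ij}G\rangle$ is a sum of $n$ independent signs with deterministic coefficients of modulus at most $\bar a\|G\|/n$. Given the key, $\langle\chi'G\dot W_i\rangle$ is centered Gaussian with variance at most $\|G\|^2/t_k$. By Hoeffding's inequality, the Gaussian tail bound and (6), each exceeds $\rho\|G\|$ in modulus with probability at most
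$$2\exp\big(-L_k^{1.2}/(2\bar a^2m^2)\big).$$
For large $k$, the union over grid functions, rounds, nodes and choices of $\chi,\chi'$ has probability at most $\exp(-L_k^{1.1})\le1/t_k$. This is summable, so almost surely only finitely many epochs are exceptional.

The remainder contributes at most $\bar at_k^{-4}$ to the first average. Almost surely $W_i(t)=O(t^{2/3})$, so $\|W_i\|\le t_k$ for large $k$. Each listening interval has length at least $2$. Integration by parts therefore bounds the contribution of the remainder to the second average by $2t_k^{-3}$. Since $\rho/t_k\ge t_k^{-3/2}$, (18) follows. This event does not involve the leader or the estimates.

Now write $\varepsilon=\varepsilon_k$. By (7), (9) and (16), on $S_i$,
$$z_i=D_i-\varepsilon\xi a_i+\varepsilon\zeta(D_i-b_i)+\sigma\dot W_i.$$
As $\xi^2=\zeta^2=1$, we obtain
$$A_i(g)-\langle a_ig\rangle=-\big\langle\big[\varepsilon^{-1}\xi D_i+\xi\zeta(D_i-b_i)+\sigma\varepsilon^{-1}\xi\dot W_i\big]g\big\rangle,$$
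$$B_i(g)-\langle b_ig\rangle=\big\langle\big[-\varepsilon^{-1}\zeta D_i+\varepsilon\zeta(D_i-b_i)+(\xi\zeta-\varepsilon\xi)a_i+\sigma(1-\varepsilon^{-1}\zeta)\dot W_i\big]g\big\rangle.$$
Each right side consists of $O(N)$ terms covered by (18), with $G=g$ or $G=h_jg$ and with coefficients at most $C/\varepsilon$. Their total is at most $\Lambda(\rho/\varepsilon)(\|g\|+t_k^{-1})$. Since $e_k=L_k^{0.1}\rho/\varepsilon\ge t_k^{-1}$, (15) gives (17). ∎

**Lemma 2.** *Fix the network and the offsets, let $\sigma=0$, and use the fast marker. For almost every $\kappa\in[1,2]$, the run is accurate for every leader and all remaining initial values. If each weight has total variation $O(t)$ on $[0,t]$, this holds for every $\kappa\in[1,2]$.*

*Proof.* Let $F(x)=\langle a_{ij}e^{\mathrm ixt}\rangle$ and $\lambda=1/(P^2Q)$. We first show that for large $k$, all rounds and all $i,j$,
$$F^*(s\nu):=\sup_{|x|\le p}|F(s\nu+x)|\le\lambda\qquad\text{for all integers }0<|s|\le4Q^2. \tag{19}$$

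By Plancherel's theorem, $\int(|F|^2+|F'|^2)\le Ct_{k+1}^2$. On an interval $I$ of length at least one, $\sup_I|F|^2\le\int_I(2|F|^2+|F'|^2)$. Hence $\int(F^*)^2\le Cpt_{k+1}^2$. By Chebyshev's inequality and (11), the keys that violate (19) for given $s,i,j$ and a given round have measure at most
$$\frac{Cpt_{k+1}^2}{\lambda^2t_{k+1}^3P^4Q^4}=\frac{Cp}{Q^2t_{k+1}}.$$
The total for epoch $k$ is at most $Cmp/t_{k+1}$, which is summable. The Borel–Cantelli lemma gives (19) for almost every key.

Under the variation condition, $a_{ij}\mathbf 1_{S_i}$ has variation at most $Ct_{k+1}$, so $|F(x)|\le Ct_{k+1}/|x|$. Since $|s\nu+x|\ge\nu/2$, (19) then holds for every key.

Next put $v_j^1=1$ and $v_j^2=h_j+m^2$. Both are nonnegative. For $s\in\mathcal H_c$, expand the products of cosines in $Z_s(g)$. Because $\mathcal H_1$ and $\mathcal H_2$ are disjoint, the terms in which the carrier cancels add up to $K_c(g)-\langle\eta_sg\rangle$, where
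$$K_c(g)=\Big\langle g\Big(\sum_{j\in\mathcal M}a_{ij}v_j^c-\sum_{j=0}^Na_{ij}v_i^c\Big)\Big\rangle,\qquad \eta_s=\sum_{j\in\mathcal M}a_{ij}v_j^c\big[1-\cos(s\nu(o_j-o_i))\big]\ge0.$$

Every other term is a multiple of $\langle a_{ij}G\cos(s'\nu t+\vartheta)\rangle$ with $G\in\mathcal F_p$ and $0<|s'|\le4Q^2$. By (19), such an average has modulus at most $p^2\lambda$. The signal $D_i$ produces $O(N)$ of these terms, with coefficients $O(1/\varepsilon_k)$. The markers produce $O(NQ)$ of them, with coefficients $O(m^2)$. Therefore
$$|Z_s(g)-K_c(g)+\langle\eta_sg\rangle|\le\Lambda/P. \tag{20}$$

Dirichlet's approximation theorem states that for any reals $\alpha_1,\dots,\alpha_N$, some integer $1\le q\le P^N$ puts every $q\alpha_j$ within $1/P$ of an integer. As $Q\ge P^N$, some $s\in\mathcal H_c$ has $\langle\eta_s\rangle\le\Lambda/P$. Since $s_c$ maximizes $Z_s(1)$, (20) with $g=1$ gives $\langle\eta_{s_c}\rangle\le\Lambda/P$ as well. Using $\eta_{s_c}\ge0$ and $\|g\|\le\Lambda$, we conclude that
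$$|Z_{s_c}(g)-K_c(g)|\le\Lambda/P.$$

By (16), $K_1(g)=-\langle a_ig\rangle$ and $K_2(g)=\langle(D_i-b_i-m^2a_i)g\rangle$. Also $|\varepsilon_kd_j|\le\Lambda/P$, so $|\langle(z_i-D_i)g\rangle|\le\Lambda/P$. Substitution in (12) bounds the left side of (17) by $\Lambda/P$, which is at most $e_k^2$ for large $k$. ∎

### B. Output Estimation Error Analysis

A follower may hear its unmarked neighbors on an arbitrary measurable set. The following case of the Turán–Nazarov inequality lets us extrapolate from that set.

**Lemma 3** ([11]). *There is an absolute constant $C_0\ge1$ with the following property. If $g$ is a linear combination of at most $d$ exponentials $e^{\mathrm i\omega t}$ with real $\omega$, and $X$ is a measurable subset of positive measure of a bounded interval $I$, then*
$$\sup_I|g|\le\big(C_0|I|/|X|\big)^{d-1}\sup_X|g|.$$

**Lemma 4.** *In an accurate run, for all large $k$, each follower updates within the first $N$ rounds of epoch $k$, and its new estimate satisfies $\|h_i-y_0\|\le\Lambda e_k$.*

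*Proof.* For large $k$ we have $\gamma_k\le1$, so (17) gives
$$|A_i(1)-\langle a_i\rangle|\le2L_k^{-0.1}\le1/(2m). \tag{21}$$

*Step 1: some marked follower updates in each round.* Consider a round $[\alpha,m\alpha)$ with $\mathcal M\ne\emptyset$. Each $S_i$ lies in $[0,m\alpha]$, and by (6) its complement there has measure at most $3\alpha$. Thus (1) yields
$$\sum_{i\in\mathcal M}\int_{S_i}a_i\,dt\ge\delta m\alpha-3N\bar a\alpha.$$
For large $k$, some $i\in\mathcal M$ therefore has $\langle a_i\rangle\ge\delta/(2N)\ge2/m$. By (21), this follower updates. After $N$ rounds no follower is marked.

*Step 2: a lower bound for the weighted error.* Suppose that follower $i$ updates. Then $\langle a_i\rangle\ge1/(2m)$ by (21). For a nonzero $g\in\mathcal F_{2m}$, put
$$\theta=(4C_0\bar am\,t_{k+2}/t_k)^{-4m},\qquad X=\{t\in J:|g(t)|\le\theta\|g\|\}.$$
Lemma 3 with $d=4m$ gives $|X|\le C_0|J|\theta^{1/(4m)}=t_k/(4\bar am)$. By (6), the set $X$ contributes at most $1/(4m)$ to $\langle a_i\rangle$. Since $t_{k+2}/t_k\le m^{Cm}$, we have $1/\theta\le\Lambda$. Hence
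$$\langle a_ig^2\rangle\ge\frac{\theta^2}{4m}\|g\|^2\ge\frac{\|g\|^2}{\Lambda}. \tag{22}$$

*Step 3: the error of an update.* Let $V_s=\max_{j\notin\mathcal M}\|h_j-y_0\|$ in round $s$. Let $f$ be the minimizer chosen by a follower $i$ that updates in this round, and put $g=f-y_0$. Since $y_0\in\mathcal F_m$ competes in (8),
$$A_i\big(g(f+y_0)\big)-2B_i(g)\le0.$$
On the other hand,
$$\langle a_ig(f+y_0)\rangle-2\langle b_ig\rangle=\langle a_ig^2\rangle-2\langle(b_i-a_iy_0)g\rangle,$$
and $|b_i-a_iy_0|\le\bar aV_s$ on $S_i$. Both $g$ and $g(f+y_0)$ belong to $\mathcal P$. Thus (17) and (22) imply
$$\|g\|^2\le\Lambda\big[(V_s+e_k)\|g\|+e_k^2\big],$$
and so $\|g\|\le\Lambda(V_s+e_k)$.

It follows that $V_{s+1}\le\Lambda(V_s+e_k)$. Only the leader is unmarked in the first round, so $V_1=0$. As $N$ is fixed, $N$ iterations give $V_{N+1}\le\Lambda e_k$. ∎

### C. Parameter Estimation Error Analysis

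**Lemma 5.** *In an accurate run, for all large $k$, the update of epoch $k$ gives $\hat l_i=l$ and $|\hat\omega_{i,q}-\omega_q|\le C\gamma_k/t_k$ for $q=1,\dots,l$.*

*Proof.* By Lemma 4 and (15), $y_0$ is a candidate for $h_i^\flat$. Hence $\hat l_i\le l$, and $|h_i^\flat-y_0|\le2\gamma_k$ on an interval $I$ of length $t_k$.

Let $\Omega=\{\pm\omega_q\}$ and $\hat\Omega=\{\pm\hat\omega_{i,q}\}$. Write $y_0=\sum_{\omega\in\Omega}c_\omega e^{\mathrm i\omega t}$, where every $c_\omega\ne0$. Fix $\omega\in\Omega$. For $v\in\hat\Omega$, let $s_v=\min\{t_k/(4l),1/|\omega-v|\}$, with $1/0=\infty$, and define
$$(\Delta_vg)(t)=g(t+s_v)-e^{\mathrm ivs_v}g(t).$$
The product of these commuting operators annihilates $h_i^\flat$, and its total shift is at most $t_k/2$. It therefore maps $y_0$ to a function bounded by $2\cdot4^l\gamma_k$ on the first half of $I$.

That function is a combination of the fixed exponentials $e^{\mathrm i\omega't}$, $\omega'\in\Omega$. These are linearly independent on $[0,1]$, and a time shift does not change the moduli of the coefficients. Each coefficient is thus at most $C\gamma_k$ in modulus. The coefficient of $e^{\mathrm i\omega t}$ is $c_\omega\prod_v(e^{\mathrm i\omega s_v}-e^{\mathrm ivs_v})$. Since $|e^{\mathrm ix}-1|\ge|x|/2$ for $|x|\le1$, we get
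$$\prod_{v\in\hat\Omega}\min\Big\{1,\frac{t_k|\omega-v|}{4l}\Big\}\le C\gamma_k. \tag{23}$$

For large $k$ the right side is less than one. Each of the $2l$ points of $\Omega$ then has a point of $\hat\Omega$ at distance less than $4l/t_k$. These neighborhoods are disjoint for large $k$, and $|\hat\Omega|\le2\hat l_i\le2l$. Hence $\hat l_i=l$, and each neighborhood contains exactly one point of $\hat\Omega$. All other factors in (23) equal one, which gives the bound. ∎

### D. State Estimation Error Analysis

The controller also uses the derivatives of $h_i$.

**Lemma 6.** *In an accurate run, for all large $k$, the estimate obtained in epoch $k$ satisfies $\|h_i^{(s)}-y_0^{(s)}\|\le\gamma_k$ for $0\le s\le r$.*

*Proof.* Let $g$ be a combination of at most $4m$ exponentials with frequencies in $[-m,m]$, and let $t'\in J$. Apply Lemma 3 with $X$ a unit subinterval of $J$ that contains $t'$. This gives
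$$|g(t)|\le\big(C_0(1+|t-t'|)\big)^{4m}\|g\|,\qquad t\in\mathbb R.$$
The function $g(t)\,[\sin(t-t')/(t-t')]^{4m}$ is entire of exponential type at most $5m$, and is bounded on $\mathbb R$ by $(2C_0)^{4m}\|g\|$. Its derivative at $t'$ is $\dot g(t')$. Bernstein's inequality [12] bounds the derivative of such a function by its type times its supremum on $\mathbb R$. Hence $\|\dot g\|\le\Lambda\|g\|$. Apply this up to $r$ times to $h_i-y_0$, and use Lemma 4 and (15). ∎

### E. Output Consensus Analysis

**Theorem 1.** *Fix a network satisfying Assumption 1, any clock offsets and any $\sigma\ge0$. Use the observer (7)–(8) with the slow marker and the controller (13). With probability one, Problem 1 is solved for every leader (2) and all remaining initial values. In the exchange mode,*
$$E_i(t)=O(t^{-1/2}\ln t),\qquad E_i^\omega(t)=O(t^{-3/2}\ln t).$$
*In the sensing mode,*
$$E_i(t)=O(t^{-1/4}\ln t),\qquad E_i^\omega(t)=O(t^{-5/4}\ln t).$$

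*Proof.* By Lemma 1 we may assume that the run is accurate. Let follower $i$ be in a late epoch $k$ at time $t$, so that $t\le t_{k+1}$. By Lemma 4, its estimates on the current and the preceding chip were obtained in epoch $k-1$ or $k$. For both epochs, the bound of Lemma 6 is valid on $[0,t_{k+1}]$.

In the sensing mode the reference also contains $\mu_i\varepsilon_kd_i$. Within a chip, the derivatives of this term up to order $r$ are at most $\Lambda\varepsilon_k=o(\gamma_k)$. So in both modes, on these two chips, the derivatives of $y_i^*-y_0$ up to order $r$ are $O(\gamma_{k-1}+\gamma_k)$.

At the start of the current chip, $x_i$ consists of the derivatives of the preceding reference. The coefficients in (14) are therefore of the same order. Together with Lemma 5, this gives $\hat l_i(t)=l$ and
$$E_i(t)\le C(\gamma_{k-1}+\gamma_k),\qquad E_i^\omega(t)\le C(\gamma_{k-1}+\gamma_k)/t_{k-1}. \tag{24}$$

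By (15), $t_{k-1}\ge t\,L_k^{-o(1)}$, and $L_k\le\ln(t+o_i)$. By (10), $\gamma_k=L_k^{0.9}t_k^{-1/2}$ in the exchange mode and $\gamma_k=L_k^{0.8}t_k^{-1/4}$ in the sensing mode. Substitution in (24) proves the four rates.

The signals $x_i$ and $u_i$ are locally bounded and $E_i\to0$, so they are bounded. Finally, $|\varepsilon_kd_i|\le\varepsilon_k(1+m^2)\to0$, so $w_i-y_0\to0$. ∎

**Theorem 2.** *Fix a network satisfying Assumption 1 and any clock offsets, and let $\sigma=0$. In the exchange mode, use the observer (7)–(8) with the fast marker and the controller (13). For almost every $\kappa\in[1,2]$, Problem 1 is solved for every leader (2) and all remaining initial values, and*
$$E_i(t)+E_i^\omega(t)+|\hat y_i(t)-y_0(t)|=O(R(t)).$$
*If each weight has total variation $O(t)$ on $[0,t]$, this holds for every $\kappa\in[1,2]$.*

*Proof.* The run is accurate by Lemma 2. In the exchange mode, the derivation of (24) used only accuracy, so (24) holds. For $t$ in epoch $k$,
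$$\gamma_k\le\gamma_{k-1}=R(t_{k+1})\le R(t).$$
Moreover, $|\hat y_i-h_i|\le\Lambda/P\le\gamma_k$ for large $k$, and $|h_i-y_0|\le\gamma_{k-1}$ by Lemma 6. Boundedness follows as in Theorem 1. ∎

**Remark 2.** Static networks and networks that switch with a dwell time satisfy the variation condition. Under the hypotheses of [2], Theorem 2 with $\kappa=1$ therefore gives the conclusion of [2, Theorem 2] deterministically, from the same measurement. The rate may be $R(t)=e^{-t^2}$, for example. The number of frequencies, their upper bound and the graph eigenvalue are not used.

## V. Two Limiting Examples

**Example 1 (the exponents under noise).** Let $\sigma>0$, $N=1$ and $a_{10}=1$. The follower knows $w_1$, so under any causal design its information amounts to $y_0+\sigma\dot W_1$ and the key. For two leaders $y_0$ and $\tilde y_0$, the Kullback–Leibler divergence between the data on $[0,t]$ is $(2\sigma^2)^{-1}\int_0^t(y_0-\tilde y_0)^2$.

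For the leaders $\sin(\omega s)$ and $\sin((\omega+t^{-3/2})s)$, this is at most $1/(6\sigma^2)$. By the two-point inequality [13, Theorem 2.2], the two probabilities of a frequency error of at least $t^{-3/2}/2$ add up to at least $\frac12e^{-1/(6\sigma^2)}$. Integrate over $\omega\in[1,2]$. By dominated convergence, no estimator has error $o(t^{-3/2})$ in probability for every $\omega\in[1,3]$.

The same argument applies to $\varphi\sin s$ and $(\varphi+t^{-1/2})\sin s$ at times with $\sin t=1$. It excludes a tracking error $o(t^{-1/2})$ for all $\varphi\in[1,3]$. Thus the exchange-mode rates of Theorem 1 are optimal up to the factor $\ln t$.

**Example 2 (the role of the key).** Let $\sigma=0$ and $N=2$. Suppose that each follower is a deterministic causal system from $z_i$ to $w_i$, and that every state it can reach, including its clock, is an admissible initial state. Assume that global solutions exist and all satisfy $w_i-y_0\to0$, for every uniformly jointly connected network with bounded measurable weights and every leader of frequency one. We derive a contradiction.

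Let $\beta_1$ and $\beta_2$ be the indicators of $[0,\pi/6]+2\pi\mathbb Z$ and $[\pi/3,\pi/2]+2\pi\mathbb Z$. Consider the network whose only nonzero weights are $a_{i0}=\beta_i$. Run it with the leader $f_1=2\sin t$ and record the trajectory of follower 1. Run it with $f_2=\sin t+\cos t$ and record that of follower 2. The recorded inputs are $z_i=\beta_i(f_i-w_i)$. After a time shift by a multiple of $2\pi$, we have $|w_i-f_i|\le0.1$ for all $t\ge0$.

Now take the leader $y_0=\sin t$, and let $\{i,j\}=\{1,2\}$. Where $\beta_i=1$, we have $0\le f_i-y_0\le1/2$ and $w_j-y_0>3/4$. At those times set
$$a_{ij}=\frac{f_i-y_0}{w_j-y_0}\in[0,2/3],\qquad a_{i0}=1-a_{ij},$$
and set both weights to zero at all other times. This network is uniformly jointly connected, because $a_{i0}\ge\beta_i/3$. Furthermore,
$$a_{i0}(y_0-w_i)+a_{ij}(w_j-w_i)=\beta_i(f_i-w_i).$$
The two recorded trajectories therefore form a closed-loop solution, and neither approaches $y_0$.

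Hence every fixed key fails for some network, leader and initial state. Without a further condition on the weights, the exceptional sets of keys in Theorems 1 and 2 cannot be removed.

## VI. Conclusions

One summed scalar per follower suffices to track and identify an unknown multi-sinusoidal leader on a directed network that is connected only on average. The followers need equal-rate clocks and a common random key independent of the bounded weights. When estimates are exchanged under noise, the exponents equal the best possible for a follower that hears the leader directly. Three questions remain open: whether private randomness can replace the common key, whether the sensing-mode exponents can be improved, and whether a finite-dimensional observer can give the same guarantees when $l$ is known.
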